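# A Short Convergence Analysis of the Asynchronous Network Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous network Newton method minimizes a penalized sum of convex functions over a network by updating one randomly chosen agent at a time. Mansoori and Wei state that it converges almost surely, at a global linear rate in expectation, and with a local quadratic phase in expectation. We derive all three properties from one descent inequality. The first two are obtained with a larger stepsize range and a better rate. The third needs a correction: we show by example that it does not hold at every iteration past the stated threshold. With the original error measure and constants, we prove that a quadratic phase begins in every block of iterations of an explicit length after an explicit time. The argument uses only linear convergence. We also recover the original error recursion at every iteration past the original threshold, outside an event of geometrically small probability.

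**Index Terms.** Distributed optimization, asynchronous algorithms, Newton-type methods, convergence rates.

## I. Introduction

When the terms of an objective function belong to different agents in a network, the agents must minimize it through local computation and communication. Second order information can improve their search directions, and asynchronous updates spare them from waiting for one another. The method of Mansoori and Wei [1] combines these two features. Its convergence guarantee has three parts:

1. an expected descent inequality and almost sure convergence [1, Theorem IV.7];
2. a global linear rate in expectation [1, Theorem IV.8];
3. quadratic decrease of an expected weighted error within an interval, at every iteration past a threshold $T$ [1, Theorem IV.15].

Most of the analysis in [1] is devoted to the third part. In this paper we give a short analysis and determine what must be changed in that part. All statements and numbers quoted from [1] refer to its arXiv version.

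### A. Related Work

Mokhtari, Ling and Ribeiro introduced the synchronous network Newton method and its matrix bounds in [3]. In [4] they obtained a quadratic phase from an error recursion with a linear and a quadratic term. Mansoori and Wei carried this approach over to uniform random activation in [2] and to general activation probabilities in [1]. We know of no other analysis of the asynchronous method. The authors in [5] point out that the quadratic regime of network Newton methods lasts for a bounded number of iterations, and that the actual rate is linear.

A second relevant line of work is randomized coordinate descent. Combining an expected descent inequality with a lower bound on the gradient norm is the standard route to a linear rate [6], [7], and we follow it. Stopping a Lyapunov supermartingale is a classical device of stochastic stability theory [8]. For subsampled Newton methods, the authors in [9] obtain superlinear rates in expectation by assuming that the second moment of the error is at most a constant times its squared mean. The proof in [1] uses an inequality of this kind, but does not establish it for the variable to which it is applied.

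### B. Our Contribution

Theorem IV.2 proves parts 1 and 2 in a stronger form, without a supermartingale convergence theorem.

Part 3 cannot be proved as printed. Proposition V.1 gives instances in which the expected error increases at every other iteration, up to any prescribed multiple of $T$. We prove two corrected forms, both with the constants of [1].

- Theorem IV.4 keeps the original expected error and shows that quadratic phases begin at bounded gaps. It also yields the printed statement on every instance for which that statement is true. The main simplification is that this follows from linear convergence alone. It needs no Newton error recursion, Taylor remainder estimate or comparison of successive weights.
- Theorem IV.6 keeps every iteration past $T$ and every admissible interval, but discards an event of small probability. Its one additional ingredient is a condensed form of the valid, conditional part of the calculation in [1].

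Sections II and III specify the problem and the method. The proofs are in Section IV and the counterexample is in Section V. Section VI concludes.

**Basic Notation and Notions:** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbf 1$ for the all-ones vector. The symbol $\preceq$ denotes the positive semidefinite order. Primes denote derivatives.

## II. Problem Formulation

A network of $n\ge2$ agents minimizes
$$F(x)=\tfrac12x^\top(I-W)x+\alpha\sum_{i=1}^nf_i(x_i),\qquad x\in\mathbb R^n,$$
where $\alpha>0$. The weight matrix $W$ of the network is symmetric and nonnegative, with $W\mathbf 1=\mathbf 1$. The following assumptions are those of [1].

**Assumption 1 (Bounded Hessian).** Each $f_i$ is twice continuously differentiable, with $0<m\le f_i''\le M$.

**Assumption 2 (Lipschitz Hessian).** Each $f_i''$ is $L$-Lipschitz, where $L>0$.

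**Assumption 3 (Bounded Weights).** For all $i$, $0<\delta\le W_{ii}\le\Delta<1$.

We use the constants
$$\mu=\alpha m,\qquad a=2(1-\Delta)+\alpha m,\qquad b=2(1-\delta)+\alpha M,$$
$$\rho=\frac{2(1-\delta)}{2(1-\delta)+\mu},\qquad\lambda=\frac1b,\qquad\Lambda=\frac{1+\rho}{a}.$$
They satisfy $\mu<a\le b$ and $\lambda<\Lambda$. Let $x^*$ be the minimizer of $F$, and put $F^*=F(x^*)$.

## III. Asynchronous Network Newton Method

### A. Approximation of the Newton Direction

Let $g(t)$ and $H(t)$ be the gradient and Hessian of $F$ at the iterate $x(t)$, and let $W_d$ be the diagonal part of $W$. The splitting of [3] is $H(t)=D(t)-B$, where
$$D(t)=\alpha\operatorname{diag}\big(f_i''(x_i(t))\big)+2(I-W_d),\qquad B=I-2W_d+W.$$
The method replaces $H(t)^{-1}$ by
$$A(t)=D(t)^{-1/2}\big(I+S(t)\big)D(t)^{-1/2},\qquad S(t)=D(t)^{-1/2}BD(t)^{-1/2}.$$

### B. Asynchronous Update

At each time $t\ge1$ one agent is activated, independently of the past. Agent $i$ is chosen with probability $p_i\ge\pi>0$, so $\pi\le1/2$. Let $\Psi(t)$ be the diagonal matrix whose only nonzero entry is $1/p_i$, at the active agent $i$. The iteration [1, Eq. (15)] is
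$$x(t+1)=x(t)-\varepsilon\Psi(t+1)A(t)g(t).\tag{1}$$
We allow any deterministic starting point $x(0)\ne x^*$.

Let $\mathbb E_t$ denote expectation given the first $t$ activations. For a vector $v$ determined by those activations,
$$\mathbb E_t[\Psi(t+1)v]=v,\qquad\mathbb E_t\|\Psi(t+1)v\|^2=\sum_i\frac{v_i^2}{p_i}\le\frac{\|v\|^2}{\pi}.\tag{2}$$

## IV. Convergence Analysis

We collect the matrix bounds in Section IV-A, prove the descent inequality in Section IV-B, and deduce the quadratic phase in Section IV-C. Throughout,
$$u(t)=x(t)-x^*,\qquad V(t)=F(x(t))-F^*.$$

### A. Preliminaries

The following bounds are due to [3]. We include a proof.

**Lemma IV.1.** *At every iterate,*
$$\mu I\preceq H\preceq bI,\qquad aI\preceq D\preceq bI,\qquad0\preceq S\preceq\rho I,\qquad\lambda I\preceq A\preceq\Lambda I.$$

*Proof.* The bounds on the diagonal matrix $D$ are immediate, as is $2(I-W_d)\preceq\rho D$. The identities
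$$v^\top(I-W)v=\sum_{i<j}W_{ij}(v_i-v_j)^2,\qquad v^\top Bv=\sum_{i<j}W_{ij}(v_i+v_j)^2$$
show that $I-W$ and $B$ are positive semidefinite. Their sum is $2(I-W_d)$. Hence $\mu I\preceq H\preceq D$ and $0\preceq B\preceq\rho D$. The latter gives $0\preceq S\preceq\rho I$, and so $D^{-1}\preceq A\preceq(1+\rho)D^{-1}$. ∎

The bounds on $H$ hold at every point of $\mathbb R^n$, and they give the usual inequalities
$$\tfrac\mu2\|u\|^2\le V\le\tfrac b2\|u\|^2,\qquad2\mu V\le\|g\|^2\le b^2\|u\|^2.\tag{3}$$

### B. Almost Sure and Linear Convergence

**Theorem IV.2.** *Let $0<\varepsilon<2\pi\lambda/\Lambda$ and $\bar\beta=\mu\varepsilon(2\lambda-\varepsilon\Lambda/\pi)$. Then $0<\bar\beta<1$ and*
$$\mathbb E_tV(t+1)\le V(t)-\frac{\bar\beta}{2\mu}\|g(t)\|^2\le(1-\bar\beta)V(t).\tag{4}$$
*Consequently $F(x(t))\to F^*$ and $x(t)\to x^*$ almost surely, and*
$$\mathbb EV(t)\le(1-\bar\beta)^tV(0),\qquad\mathbb E\|u(t)\|\le\big(2V(0)/\mu\big)^{1/2}(1-\bar\beta)^{t/2}.$$

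*Proof.* The stepsize condition gives $\bar\beta>0$, and maximizing over $\varepsilon$ gives $\bar\beta\le\pi\mu\lambda^2/\Lambda<1$. By $\nabla^2F\preceq I/\lambda$, Eq. (2) and $A^2\preceq\Lambda A$,
$$\mathbb E_tV(t+1)\le V(t)-\varepsilon g^\top Ag+\frac{\varepsilon^2}{2\pi\lambda}\|Ag\|^2\le V(t)-\varepsilon\Big(1-\frac{\varepsilon\Lambda}{2\pi\lambda}\Big)g^\top Ag.$$
Now $A\succeq\lambda I$ and (3) give (4). Iterating (4) bounds $\mathbb EV(t)$, and (3) with Jensen's inequality bounds $\mathbb E\|u(t)\|$. Finally, $\mathbb E\sum_tV(t)<\infty$, so $V(t)\to0$ and $u(t)\to0$ almost surely. ∎

**Remark 1.** Theorems IV.7 and IV.8 of [1] have the same conclusions with $\bar\beta$ replaced by the smaller number
$$\beta=\mu\varepsilon\Big(2\lambda-\frac{\varepsilon\Lambda^2}{\pi\lambda}\Big).$$
They assume $\varepsilon\le2\pi(\lambda/\Lambda)^2$ and $\varepsilon<\min\{1/2,\,2\pi(\lambda/\Lambda)^2\}$, respectively. Since $\lambda<\Lambda$, Theorem IV.2 contains both. This includes the endpoint $\varepsilon=2\pi(\lambda/\Lambda)^2$, where $\beta$ vanishes.

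### C. Local Quadratic Phase

From now on $0<\varepsilon<2\pi(\lambda/\Lambda)^2$, so (4) holds with $\beta\in(0,1)$ in place of $\bar\beta$. For integers $t\ge1$, the weighted error of [1] and its mean are
$$X_t=\|D(t-1)^{1/2}u(t)\|,\qquad e_t=\mathbb EX_t.$$
In our notation, the constants of [1] are
$$C_1^2=\max_{1-\rho^2\le s\le1}\Big(1-2\varepsilon s+\frac{\varepsilon^2s^2}{\pi}\Big),\qquad\Gamma_1=\frac{\sqrt b\,\alpha L\varepsilon\Lambda}{2\pi^2a},\qquad C_3=\big(8\Gamma_1^2V(0)\big)^{1/4},$$
$$\Gamma(t)=C_1\big(1+C_3(1-\beta)^{(t-2)/4}\big),\qquad T=2+\frac{4\ln\frac{1-C_1}{C_1C_3}}{\ln(1-\beta)}.$$
For $\theta>0$, put
$$K=\Gamma_1+1/\theta,\qquad J_t(\theta)=\big[\theta\Gamma(t),\,1/K\big).$$
This interval is nonempty exactly when $\theta<(1-\Gamma(t))/(\Gamma_1\Gamma(t))$, which is the range of $\theta$ in [1].

**Definition 1.** A sequence $(e_r)$ has a *quadratic phase at $t$ with parameter $\theta$* if $e_t\in J_t(\theta)$ and
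$$Ke_{r+1}\le(Ke_t)^{2^{r+1-t}}\tag{5}$$
whenever $r\ge t$ and $e_j\in J_j(\theta)$ for all $t\le j\le r$.

Inequality (5) results from iterating $e_{r+1}\le Ke_r^2$ inside the interval, which is how [1] and [4] express quadratic decrease. Since $Ke_t<1$, it implies $e_{t+1}<e_t$. Theorem IV.15 of [1] asserts that every $t>T$ has a quadratic phase for some $\theta$.

We first restate the linear rate in terms of these constants. Put
$$\gamma=1-C_1,\qquad z_t=(1-\beta)^{(t-T)/4},\qquad R_t=\big(2bV(t)/\mu\big)^{1/2}.$$
The definition of $T$ gives $\Gamma(t)=C_1+\gamma z_t$, and (3) gives
$$X_t\le\sqrt b\,\|u(t)\|\le R_t\le\frac b{\sqrt{a\mu}}X_t.\tag{6}$$

**Lemma IV.3.** *We have $1/2\le C_1^2<1$ and $\Gamma_1(\mathbb ER_t^2)^{1/2}\le\gamma z_{t+2}^2$. In particular, every $t\ge T+2/\beta$ satisfies*
$$\Gamma(t)+\Gamma_1e_t<1.\tag{7}$$

*Proof.* On $(0,1]$, the quadratic defining $C_1^2$ takes values in $[1-\pi,1)$. This proves the first claim and gives $\gamma\le\pi$. Since $1-\rho\le\mu/a$, we also have
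$$\gamma\le1-C_1^2\le2\varepsilon(1-\rho^2)\le2\varepsilon\mu\Lambda\le4\pi\mu/b.$$
Multiplying the two bounds gives $\gamma^2\le\mu/b$. By Theorem IV.2,
$$\Gamma_1(\mathbb ER_t^2)^{1/2}\le\frac12\sqrt{\frac b\mu}\,C_3^2(1-\beta)^{t/2}=\sqrt{\frac b\mu}\,\frac{\gamma^2z_{t+2}^2}{2C_1^2}\le\gamma z_{t+2}^2.$$
If $t\ge T+2/\beta$, then $z_t\le\exp(-1/2)<0.61$. Hence $\Gamma(t)+\Gamma_1e_t\le C_1+\gamma(z_t+z_t^2)<1$. ∎

Call $t$ a *record time* if $e_r<e_t$ for all $r>t$.

**Theorem IV.4.** *Let $N=\lceil(2/\beta)\ln(b/\mu)\rceil$.*

*(a) At every record time satisfying (7), the sequence $(e_r)$ has a quadratic phase for some $\theta$.*

*(b) Any $N$ consecutive iterations contain a record time.*

*Hence a quadratic phase begins in every block of $N$ consecutive iterations after $T+2/\beta$.*

*Proof.* (a) Take $\nu$ with $\Gamma(t)+\Gamma_1e_t\le\nu<1$, and set $\theta=e_t/(\nu-\Gamma_1e_t)$. Then $Ke_t=\nu$ and $e_t\in J_t(\theta)$. Since $\theta>e_t$, the condition $e_r\in J_r(\theta)$ forces $e_r>C_1e_t$. As $e_r\to0$, this confines $r$ to a finite set that does not depend on $\nu$. For each $r\ge t$ in that set, (5) reads
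$$e_{r+1}/e_t\le\nu^{\,2^{r+1-t}-1}.$$
The left side is less than one, so all these inequalities hold when $\nu$ is close enough to one.

(b) Choose $i$ with $u_i(0)\ne0$. Agent $i$ stays idle through time $t$ with probability $(1-p_i)^t$, so
$$e_t\ge\sqrt a\,(1-p_i)^t|u_i(0)|>0.\tag{8}$$
By (4) and Jensen's inequality, $\mathbb E_tR_{t+1}\le(1-\beta)^{1/2}R_t$. For $j\ge N$, Eq. (6) therefore gives
$$e_{t+j}\le(1-\beta)^{j/2}\frac b{\sqrt{a\mu}}\,e_t\le\sqrt{\mu/a}\;e_t<e_t.$$
Thus the last maximizer of $e_r$ over $r\ge t$ lies in $[t,t+N)$, and it is a record time. ∎

**Remark 2.** Suppose that, on some instance, every $t>T$ has a quadratic phase. Then $e_t$ decreases strictly after $T$, so each such $t$ is a record time. Each also satisfies (7), because $\Gamma(t)+\Gamma_1e_t\le Ke_t<1$. Part (a) therefore covers every instance on which the printed assertion is true.

**Remark 3.** The proof is short because a quadratic phase is a modest property. The endpoints of a nonempty $J_t(\theta)$ differ by a factor of at most $1/C_1\le\sqrt2$. Moreover, (8) rules out superlinear convergence of $e_t$.

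Theorem IV.4 selects $t$ and $\theta$. To treat all of them, we use a one-step estimate. Its decomposition is that of [1, Lemmas IV.10–IV.13], and we keep it conditional on the past.

**Lemma IV.5.** *For all $t\ge1$,*
$$\mathbb E_tX_{t+1}\le\big(C_1+\pi\Gamma_1(R_{t-1}+R_t)\big)X_t.$$

*Proof.* Omit the argument $t$, and put $y=D^{1/2}u$ and $v=(I-S^2)y$. Write $g=Hu+\xi$. Assumption 2 gives $|\xi_i|\le\alpha Lu_i^2/2$, so $\|\xi\|\le\alpha LX_t^2/(2a)$. Since $D^{1/2}AHu=(I+S)(I-S)y=v$, Eq. (1) becomes
$$D^{1/2}u(t+1)=\big(y-\varepsilon\Psi(t+1)v\big)-\varepsilon\Psi(t+1)D^{1/2}A\xi.$$
The last term has norm at most $(\varepsilon/\pi)\sqrt b\,\Lambda\|\xi\|\le\pi\Gamma_1R_tX_t$. The spectrum of $I-S^2$ lies in $[1-\rho^2,1]$, so (2) gives
$$\mathbb E_t\|y-\varepsilon\Psi(t+1)v\|^2\le\|y\|^2-2\varepsilon y^\top v+\frac{\varepsilon^2}\pi\|v\|^2\le C_1^2\|y\|^2.$$
Thus $\mathbb E_tX_{t+1}\le C_1\|y\|+\pi\Gamma_1R_tX_t$. Finally, (1), (3) and (6) give
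$$\|D(t)-D(t-1)\|\le\alpha L\frac{\varepsilon\Lambda}{\pi}\sqrt b\,R_{t-1}=2\pi a\Gamma_1R_{t-1}.$$
Hence $\|y\|^2\le(1+2\pi\Gamma_1R_{t-1})X_t^2$, and so $\|y\|\le(1+\pi\Gamma_1R_{t-1})X_t$. The claim follows because $C_1<1$. ∎

We also use Ville's inequality [10]: a nonnegative supermartingale $(Y_j)_{j\ge j_0}$ satisfies $\mathbb P(\sup_jY_j>1)\le\mathbb EY_{j_0}$.

**Theorem IV.6.** *Fix an iteration $t>T$. Let $\tau$ be the first $j\ge t-1$ with $2\pi\Gamma_1R_j>\gamma z_{j+2}$, and put $\hat e_r=\mathbb E[X_r\,1_{\{\tau>r\}}]$. Then*
$$\mathbb P(\tau<\infty)\le4\pi^2(1-\beta)^{(t-T)/2},\qquad\hat e_{r+1}\le\Gamma(r+1)\,\hat e_r\quad\text{for all }r\ge t.$$
*Consequently $(\hat e_r)$ has a quadratic phase at $t$ for every $\theta$ with $\hat e_t\in J_t(\theta)$. Such a $\theta$ exists if $t\ge T+2/\beta$ and $\hat e_t>0$.*

*Proof.* Let $Y_j=\big(2\pi\Gamma_1R_j/(\gamma z_{j+2})\big)^2$. By (4), $\mathbb E_jY_{j+1}\le(1-\beta)^{1/2}Y_j$. By Lemma IV.3, $\mathbb EY_{t-1}\le4\pi^2z_{t+1}^2$. Ville's inequality gives the probability bound.

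On the event $\{\tau>r\}$, Lemma IV.5 gives
$$\mathbb E_rX_{r+1}\le(C_1+\gamma z_{r+1})X_r=\Gamma(r+1)X_r.$$
This event is determined at time $r$ and contains $\{\tau>r+1\}$. Integrating over it proves the recursion.

If $\hat e_r\in J_r(\theta)$, then $\Gamma(r+1)\le\Gamma(r)\le\hat e_r/\theta$. Hence $\hat e_{r+1}\le K\hat e_r^2$, and induction gives (5). For the last claim, take $\theta=\hat e_t/\Gamma(t)$ and use $\hat e_t\le e_t$ in (7). ∎

**Remark 4.** The recursion in Theorem IV.6 is that of [1, Lemma IV.13] with its quadratic term removed. Without stopping, Lemmas IV.3 and IV.5 and the Cauchy–Schwarz inequality give
$$e_{t+1}\le C_1e_t+\gamma^2z_{t+1}^4/\Gamma_1.$$
Thus $e_{t+1}\le\Gamma(t+1)e_t$ holds unless $\Gamma_1e_t<\gamma z_{t+1}^3$. It can fail only when the error is already $O((1-\beta)^{3t/4})$.

## V. A Counterexample

Lemma IV.9 of [1] gives $\mathbb EX^2\le(\mathbb EX)^2/\pi$ for a nonnegative variable whose values each have probability at least $\pi$. The proof of [1, Lemma IV.13] applies this to the weighted error. After $t$ activations, however, a value of the error can have probability as small as $\pi^t$. We now show that this gap cannot be filled. In our example, a rare run on which one agent sleeps and the other oscillates controls the sign of $e_{t+1}-e_t$. Section IV does not depend on this section.

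**Proposition V.1.** *For every $k\ge1$ there is an instance with $n=2$, satisfying all hypotheses of [1], such that $T\ge k$ and $e_{t+1}>e_t$ for every odd $t\le k(T+2/\beta)$.*

*Proof.* We fix $w>0$ small in terms of $k$, and then let $\varepsilon\to0$. Constants in $O(\cdot)$ are absolute, while those in $\asymp$ may depend on $w$. Take
$$\alpha=1,\qquad W=\begin{pmatrix}1-w&w\\w&1-w\end{pmatrix},\qquad p_1=\pi=\varepsilon,\qquad p_2=1-\varepsilon.$$
Agent 1 then has stepsize $1$, and agent 2 has stepsize $s=\varepsilon/(1-\varepsilon)$.

*Step 1: a two-cycle.* For $j\in\{0,1\}$, let $d^j(x)$ be the vector $Ag$ computed from
$$g=(2I-W)x,\qquad D=\operatorname{diag}\big(1+2w,\;1+(2+j)w\big).$$
Both maps are linear, and $\|d^j(x)-x\|_1=O(w)\|x\|_1$. With $q=2w^2/(1+2w)^2$, direct calculation gives
$$d^0(x)=x-q(x_1+x_2)\mathbf 1,\qquad(1+3w)d^1_2=(1+2w)d^0_2-\frac{w^2g_2}{(1+2w)(1+3w)}.$$
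Let $c=q/(1-q)$. For $0\le y\le c$ and $x=(1,y)$, we have $-w\le g_2<0$ and $d_2^0=(1-q)(y-c)$. Hence $d_2^0$ and $d_2^1$ are both negative at $y=0$ and at $y=c/2$, while $d_2^0=0<d_2^1$ at $y=c$. Their sum therefore has a simple zero $\bar c\in(c/2,c)$.

It follows that the affine equation
$$d_2^0(1,y)+d_2^1\big(1,\,y-s\,d_2^0(1,y)\big)=0$$
has a solution $y=c_0$ that tends to $\bar c$ as $\varepsilon\to0$. Put $\eta=-s\,d_2^0(1,c_0)$ and $c_1=c_0+\eta$. Then $0<\eta\asymp\varepsilon$ and $s\,d_2^1(1,c_1)=\eta$.

Let $\chi(y)=y(1-y^2)^2$ on $[-1,1]$ and $\chi=0$ elsewhere. Define the costs by
$$f_1'(y)=y,\qquad f_2'(y)=y+w\eta\,\chi\big((y-c_1)/\eta\big).$$
Since $|\chi'|\le1$ and $\chi'$ is $8$-Lipschitz, the assumptions hold with $m=1-w$, $M=1+w$, $L=8w/\eta$ and $\delta=\Delta=1-w$. The minimizer is $x^*=0$. The direction $Ag$ equals $d^0(x)$ when $x_2\le c_0$, and it equals $d^1(x)$ when $x_2=c_1$.

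Start at $x(0)=(1,c_0)$. As long as only agent 2 is activated, $x_2$ alternates between $c_0$ and $c_1$. The initialization $x(0)=0$ used in [1] is obtained by translating $F$, which only translates the $f_i$ and adds affine terms to them.

*Step 2: the other runs.* Let $Q=\{|x_1|\le1/2,\ |x_2|\le c_0\}$.

- From $Q$, or from a point with $|x_1|\le1$ and $x_2\in\{c_0,c_1\}$, activating agent 1 gives $|x_1|=O(w)\le1/2$.
- From $Q$, activating agent 2 replaces $x_2$ by a convex combination of $x_2$ and $cx_1$. The iterate stays in $Q$ because $c/2<c_0$.
- From $(x_1,c_1)$ with $|x_1|\le1/2$, activating agent 2 leads into $Q$. Indeed, $d_2^1(1,0)<0$ implies $\eta\le s\,d_2^1(x_1,c_1)=O(\varepsilon)$.

So the direction is always $d^0$ or $d^1$, and $X_t=O(1)$. Once an activation of agent 1 has been followed by one of agent 2, the iterate remains in $Q$. Writing $d$ for the current direction and using $p_i\ge\varepsilon$, we get
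$$\mathbb E_t\|x(t+1)\|_1=\sum_i\big((1-p_i)|x_i|+|p_ix_i-\varepsilon d_i|\big)\le\big(1-\varepsilon+O(w\varepsilon)\big)\|x(t)\|_1.$$
Therefore
$$\mathbb E\|x(t)\|_1\le2(1-\varepsilon)^t\exp\big(O(w\varepsilon t)\big).\tag{9}$$

*Step 3: the expected error increases.* Let $t$ be odd. We split $\mathbb E[X_{t+1}-X_t]$ over three events.

On the first event, agent 2 receives all of the first $t+1$ activations. Its probability is $(1-\varepsilon)^{t+1}$, and on it
$$X_{t+1}^2-X_t^2=(1+3w)c_0^2-(1+2w)c_1^2\longrightarrow w\bar c^{\,2}\qquad(\varepsilon\to0).$$
It contributes at least $h(1-\varepsilon)^t$, where $h>0$ depends only on $w$.

On the second event, agent 1 is followed by agent 2 within the first $t-1$ activations. Here $D(t-1)=D(t)=(1+2w)I$, so
$$\mathbb E_t|X_{t+1}-X_t|\le\sqrt{1+2w}\;\varepsilon\|d^0(x(t))\|_1=O(\varepsilon)\|x(t)\|_1.$$

On the remaining event, the first $t-1$ activations consist of a run of 2's followed by $j\ge0$ activations of agent 1. If $j=0$, one of the next two activations belongs to agent 1. The probability is at most
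$$(1-\varepsilon)^{t-1}\Big(2\varepsilon+\sum_{j\ge1}s^j\Big)=O(\varepsilon)(1-\varepsilon)^t.$$
Adding the three contributions and using (9), we obtain
$$e_{t+1}-e_t\ge(1-\varepsilon)^t\Big(h-O(\varepsilon)\exp\big(O(w\varepsilon t)\big)\Big).\tag{10}$$

*Step 4: the threshold.* The numbers $\mu,a,b,\lambda,\Lambda$ are all $1+O(w)$. Hence the stepsize $\varepsilon=\pi$ is admissible in [1], and $\beta=(1+O(w))\varepsilon$. Also $1-C_1^2=(1-\rho^4)\varepsilon$, $\Gamma_1\asymp\varepsilon^{-2}$ and $C_3\asymp\varepsilon^{-1}$. Thus
$$T=\big(8+O(w)+o(1)\big)\,\varepsilon^{-1}\ln(1/\varepsilon).$$
For $t\le k(T+2/\beta)$, the exponential in (10) is at most $\varepsilon^{-O(wk)}$. Choose $w$ so that this is at most $\varepsilon^{-1/2}$. For small $\varepsilon$, the right side of (10) is then positive and $T\ge k$. ∎

For $k\ge2$, the proposition gives iterations $t\ge T+2/\beta$ at which (7) holds but the error increases. These iterations have no quadratic phase. They also violate the recursion $e_{t+1}\le\Gamma_1e_t^2+\Gamma(t+1)e_t$ of [1, Lemma IV.13].

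**Remark 5.** Some delay after $T$ is needed even to place $e_t$ in an interval $J_t(\theta)$. For quadratic costs, every $L>0$ is valid and $e_t$ does not depend on $L$. Fix $t$ and increase $L$ toward the value at which $\Gamma(t)=1$. Then $t>T$ throughout, but (7) eventually fails, and no $\theta$ gives $e_t\in J_t(\theta)$. The printed theorem thus needs a correction however "quadratic decrease" is read.

## VI. Conclusion

One descent inequality yields almost sure convergence, a global linear rate and recurring quadratic phases for the asynchronous network Newton method. The claim that such a phase begins at every iteration past $T$ is false, because rare activation sequences can make the expected error oscillate. Removing an event of geometrically small probability restores the error recursion with its original constants. We have not determined whether the unrestricted claim always holds after some later, instance-dependent time.
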